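\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Median Binning Reaches the Breakdown Point $1/2$\\ for Phase Retrieval from Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

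\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n$-pixel signal from coded diffraction patterns when an adversary replaces a fraction $s$ of the intensities by arbitrary values. Recovery is impossible beyond $s=1/2$. The known efficient methods, which are analyzed for independent Gaussian measurements, stop far below this limit, and for such measurements there is evidence that no efficient method reaches it at a near-linear sample size. We prove that diffraction patterns do reach it, once the detector oversamples by a constant factor. For every $s<1/2$, our algorithm recovers all signals from $O(\log n)$ Gaussian masks in nearly linear time, and it is stable under additional dense noise with a constant independent of $n$. Neither the outlier fraction nor the order of the number of masks can be improved. The algorithm divides the residuals by their median and sorts the pixels into bins according to the residuals at a few neighboring pixels. The analysis shows that a minority of outliers cannot make the first two moments of every bin uninformative. It rests on a local rigidity property of stationary Gaussian fields that holds uniformly over all spectra.
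\end{abstract}

\section{Introduction}

Phase retrieval is the problem of recovering a signal $x$ from intensities $|Ax|^2$. In imaging, the standard random model for $A$ is that of coded diffraction patterns \cite{CLS}: the signal is multiplied by a known mask, and a detector records the squared modulus of the Fourier transform. Fix a spatial dimension $d\ge1$. Let $J=\{0,\dots,n_0-1\}^d$, $n=n_0^d$ and $e(\theta)=e^{2\pi\ii\theta}$. For $x\in\C^J$, set
\begin{equation}\label{eq:A}
(Ax)(l,k)=\sum_{j\in J}g_l(j)\,x_j\,e(j\cdot k/N),\qquad l=1,\dots,L,\quad k\in\ZZ_N^d,\quad N=Rn_0 .
\end{equation}
The masks $g_l$ have independent standard complex Gaussian entries. The integer $R$ is the oversampling factor of the detector, and there are $m=LR^dn$ measurements.

\subsection{Phase Retrieval at the Breakdown Point}

Zhang, Chi and Liang \cite{ZCL} asked for phase retrieval that uses few measurements, runs fast and resists outliers, all at once. In their noise model, which we adopt, the data are
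\begin{equation}\label{eq:model}
y=|Ax|^2+w+\eta,\qquad \|\eta\|_0\le sm .
\end{equation}
Here $w$ is dense noise and $\eta$ holds the outliers. Both are real and may depend on $A$ and $x$ in any way. For i.i.d.\ Gaussian $A$, they showed that gradient descent, truncated at a multiple of the median residual, tolerates a small constant fraction $s$.

The median itself survives any $s<1/2$, and no estimator survives more. Can a fast algorithm attain this limit? For i.i.d.\ Gaussian measurements, robust PhaseLift is guaranteed up to $s\approx0.1185$ \cite{HLX1}. The global minimizer of the $\ell_1$ amplitude loss breaks down at $s\approx 0.2043$ \cite{HLX2}.

A simple attack suggests that in that model the answer is no. Take real measurements, $\|x\|=1$ and $\xi=a^Tx$. Keep $y=\xi^2$ when $|\xi|\le1$. Otherwise draw $y$ independently from the density on $[0,1]$ proportional to $1-y$ times the $\chi_1^2$ density. This changes less than $32\%$ of the data. Since $\E(\xi^2-1)_+=\E(1-\xi^2)_+$, it makes $\E[\xi^2\mid y]=1$, and the odd conditional moments vanish by symmetry. The generative exponent of \cite{DPLB} is therefore at least four. By that paper, efficient statistical query and low-degree algorithms need $n^{2-o(1)}$ measurements.

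Diffraction patterns are usually regarded as the harder model, because they contain much less randomness. We show that, with a fine enough detector, they are free of this obstruction.

\subsection{Median-Binned Descent}

Median truncation keeps or discards a pixel according to its own residual, measured in units of the median. The attack above is designed to defeat rules of this kind. We keep the normalization by the median, but look at a constant number of pixels at once, arranged in a random \emph{stencil}. Pixels around which the stencil shows nearly the same values form a \emph{bin}. Each bin gives a gradient-like vector and a spectral matrix, and these supply search directions. The median residual sets the step length and selects among the candidates.

\medskip
\noindent\textbf{\emph{Main Result (informal):}} For every $s<1/2$, with constant oversampling and $O(\log n)$ masks, median-binned descent recovers all signals up to a global phase, in nearly linear time, despite a fraction $s$ of adversarial outliers. Dense noise adds an error of order $\|w\|_\infty/\|x\|$.
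\medskip

Stability is an essential part of this statement. For $d=1$, a noise-free oversampled pattern is a Reed--Solomon codeword, and one could try to correct it algebraically. With dense noise, a single pattern cannot be corrected: a trigonometric polynomial can be large on a short interval and below the noise level everywhere else.

The proof has three main ingredients.
\begin{enumerate}
\item Whatever the current error is, the true residual is close to a space of bounded dimension on windows of a suitable size. An element of this space is stably determined by a bounded number of its values. Hence the residual on a whole window can be estimated roughly, with probability above $1/2$.
\item Outliers cannot be frequent at every order of magnitude. At a level where they are rare, the rough estimate separates them from the inliers. This yields a far more accurate estimate, which resolves many independent features of the residual simultaneously.
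\item An observation that determines many independent quadratic features of a Gaussian vector, with probability above $1/2$, must change its conditional mean or covariance. So some bin reveals a direction of descent.
\end{enumerate}
This works unless the error is almost sparse. In that case we read its support from the Fourier transforms of the bins. The local estimators appear only in the analysis.

\subsection{Related Work}

The closest work is \cite{ZCL}, from which we take the problem, the normalization by the median, and the use of the median residual as a proxy for the error. Other guarantees for independent measurement vectors include \cite{Hand,HLX1,HLX2}, as well as \cite{DR} for outliers at random locations and \cite{DB} for corrupted measurement vectors. For coded diffraction patterns without outliers, the number of masks was reduced from $O(\log^4n)$ \cite{CLS} to $O(\log^2n)$ \cite{GKK} and then to the optimal order \cite{HL}. Stability under dense noise is studied in \cite{HWZ,CJWX}. We know of no earlier guarantee, in either model, for an efficient stable algorithm that tolerates nearly half of adversarial outliers at a near-linear sample size.

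Several of our tools have precedents. Conditional moments over bins go back to sliced inverse regression \cite{Li} and are used iteratively in \cite{CM,DIKZ}. Errors confined to whole blocks are known to be easier to correct, both in coding theory \cite{GR} and in regression \cite{DJKS}. Our adversary is not so confined, and the block structure has to be extracted from the data. Approximating a random vector by the span of independent copies is the idea of the randomized range finder \cite{HMT}. Proposition~\ref{prop:regular} is a Fourier analogue of a theorem of Cherapanamjeri and Nelson \cite{CN}, who use $O(\log^5n)$ Hadamard blocks. We follow their conditioning on coordinates of decreasing size, and add a summation by parts to reach $O(\log n)$.

\subsection{Paper Organization and Notations}

Section~\ref{sec:alg} gives the algorithm and its guarantees. Section~\ref{sec:road} collects the tools and reduces the guarantees to two statements about single steps. These are proved in Sections~\ref{sec:spectral} and~\ref{sec:sparse}. Section~\ref{sec:conc} concludes, and the appendices contain the supporting proofs.

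Throughout, $\kappa=1/2-s$ and $\beta=\kappa/20$. Constants, including those implied by $\asymp$, may depend on $s$ and $d$, and $n$ is larger than such a constant. A \emph{pixel} of the detector is a pair $\omega=(l,k)$, and $\E_\omega$ is the average over all $m$ pixels. A pixel is \emph{clean} if $\eta(\omega)=0$. We write $[q]=\{1,\dots,q\}$, $W=\|w\|_\infty$ and $\dist(z,x)=\min_{|c|=1}\|z-cx\|$. The coordinate vectors are $e_j$, with $e_j=0$ for $j\in\ZZ_N^d\setminus J$. For $t\in\R^d$, let $M_t=\diag(e(j\cdot t))_{j\in J}$, so that
\begin{equation}\label{eq:mod}
\|M_t-M_{t'}\|\le2\pi dn_0\|t-t'\|_\infty .
\end{equation}
Finally, $\sgn u=u/|u|$ and $\sgn0=1$.

\section{Algorithm and Performance Guarantees}\label{sec:alg}

For a current point $z$, define
\[
K(z)=\med_\omega\bigl|y-|Az|^2\bigr|,\qquad
\ell(z)=\frac{K(z)}{\|z\|+\sqrt{K(z)}},\qquad
Z=A\hat z,\qquad Y=\frac{y-|Az|^2}{K(z)} .
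\]
Here $\hat z=z/\|z\|$, or any unit vector if $z=0$. If $K(z)=0$, both steps below simply return $z$.

A \emph{stencil} is a list $t=(t_1,\dots,t_p)$ of points of $[0,1)^d$. For a function $F$ on the pixels, put $F_a(l,k)=F(l,k+\lfloor Nt_a\rfloor)$. With $M_a=M_{\lfloor Nt_a\rfloor/N}$ and $A_a=AM_a$, we have $(Av)_a=A_av$.

Given a \emph{mesh} $\rho$ with $1/\rho$ an integer, cut $[-1/\rho,1/\rho)^2\subset\C$ into squares of side $\rho$, and let the complement be one more cell. A \emph{bin} is the set of pixels at which $Z_1,Y_1,\dots,Z_p,Y_p$ lie in prescribed cells. The number $b(\rho,p)$ of bins, counting empty ones, does not depend on $n$. For a bin $S$, set
\begin{equation}\label{eq:moments}
u_{S,a}=\frac1mA_a^*\one_S,\qquad
B_{S,a,a'}=\frac1m\Bigl(A_{a'}^*\diag(\one_S)A_a-|S|\,M_{a'}^*M_a\Bigr).
\end{equation}
All parameters below are constants that depend only on $s$ and $d$. They are fixed in the proofs.

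\subsection{The Spectral Step}

\begin{enumerate}
\item Choose a pair of powers of two, $1\ge\tau\ge\tau'\ge1/N$, uniformly at random.
\item Choose a uniform dyadic cube $Q\subset[0,1)^d$ of side $\tau$, and independent uniform dyadic subcubes $Q_1,\dots,Q_D$ of $Q$ of side $\tau'$. Draw $q$ independent uniform points from $Q$ (the \emph{coarse group}) and $q$ from each $Q_b$ (the \emph{fine groups}). This is a stencil of size $p=(D+1)q$. Form its bins with mesh $\rho$.
\item Choose $S,a,a'$ uniformly and put $B=B_{S,a,a'}$. Compute an orthogonal projector $P$ of rank at most $2k_0$ such that $\|(I-P)B\|$ is at most twice the $(k_0+1)$st singular value of $B$.
\item Draw a uniform unit vector $v$ from the span of $u_{S,a}$, $M_a^*M_{a'}\hat z$ and the range of $P$. Return $z+\mu\,\ell(z)\,v$.
\end{enumerate}
Randomized subspace iteration, applied to $B$ as a real matrix, finds such a $P$ with probability at least $0.99$ from $O(\log n)$ products with $B$ and $B^*$ \cite[Theorem~1]{MM}. Each product takes $O(m\log m)$ operations by the fast Fourier transform.

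\subsection{The Sparse Step}

Write $\widehat F_l(\lambda)=N^{-d}\sum_kF(l,k)e(-\lambda\cdot k/N)$. The \emph{lag sampler} draws a stencil of $q'$ independent uniform points of $[0,1)^d$, a uniform bin $S$ of mesh $\rho'$, and a uniform $l\in[L]$. It returns $\lambda\in\ZZ_N^d$ with probability $|\widehat{(\one_S)}_l(\lambda)|^2$. These probabilities sum to at most one, and with the remaining probability it returns $0$.
\begin{enumerate}
\item Draw positions $i_1,\dots,i_D$ independently with probabilities $|\hat z_i|^2$. Set $\lambda_1=0$, and obtain $\lambda_2,\dots,\lambda_D$ from independent calls to the lag sampler.
\item Draw $c_1,c_1',\dots,c_D,c_D'$ independently and uniformly from the disc of radius $C_1\ell(z)$.
\item Consider the $n$ candidates $z+\sum_{b}(c_be_{i_b}+c_b'e_{j+\lambda_b})$, $j\in J$. Return the one whose absolute residual has the smallest median over $C_2\log n$ uniformly sampled pixels.
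\end{enumerate}
Once $Az$ is stored, each candidate is evaluated in $O(\log n)$ operations. So both steps cost $O(m\log^2m)$.

\begin{algorithm}[ht]
\caption{Median-binned descent}\label{alg}
\textbf{Input:} $y$, the masks, and a number of rounds $T$.\\
\textbf{Initialization:} $z^{(0)}=0$.\\
\textbf{Loop:} for $i=0,\dots,T-1$, run $\lceil\log(mT)\rceil^{C_3}$ independent trials. A trial makes $T_0$ successive spectral steps from $z^{(i)}$, and also applies the sparse step to each of the $T_0+1$ points visited. Let $z^{(i+1)}$ minimize $K$ among $z^{(i)}$ and all points produced.\\
\textbf{Output:} $z^{(T)}$.
\end{algorithm}

\subsection{Performance Guarantees}

The algorithm performs at most $Tm(\log mT)^{C}$ arithmetic operations, where $C=C(s,d)$. It uses the upper bound $s$, but neither the actual number of outliers nor the noise level.

\begin{theorem}[\textbf{Exact recovery up to the breakdown point}]\label{thm:exact}
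For every $s<1/2$ and $d\ge1$ there are constants $R_0,C$ and parameters of Algorithm~\ref{alg} with the following property. Let $R\ge R_0$ and $L\ge C\log n$. With probability at least $1-n^{-10}$ over the masks, for every $x\in\C^J$ and every $y$ obeying \eqref{eq:model} with $w=0$, the output satisfies
\[
\dist(z^{(T)},x)\le C\,2^{-T}\|x\|
\]
with probability at least $1-n^{-10}$ over the coins of the algorithm.
\end{theorem}

\begin{theorem}[\textbf{Stability under outliers and dense noise}]\label{thm:stable}
On the same event for the masks, for every $x$ and every $y$ obeying \eqref{eq:model}, with the same probability over the coins,
\[
\dist(z^{(T)},x)\le C\min\Bigl\{\frac{\|w\|_\infty}{\|x\|},\sqrt{\|w\|_\infty}\Bigr\}+C\,2^{-T}\|x\| .
\]
\end{theorem}

Taking $R=R_0$ and $L=\lceil C\log n\rceil$ gives $m=O(n\log n)$. No flatness or incoherence of $x$ is assumed.

The outlier fraction is optimal, since with $\lceil m/2\rceil$ outliers any two signals can produce the same data. The order of $L$ is optimal as well, even without outliers. Suppose that some estimator always has error at most $C\sqrt W$, with $C\ge1$, and put $W=1/(9C^2)$. If $n(W/2)^L\ge1$, then with probability at least $1-1/e$ some $j$ has $|g_l(j)|^2\le W$ for all $l$. The data $y=0$ are then consistent with both $0$ and $e_j$, which is a contradiction. Hence $L=\Omega(\log n)$ is necessary.

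\section{Preliminaries and Proof Roadmap}\label{sec:road}

We repeatedly use the following form of the Carbery--Wright inequality \cite{CW}. For all $k$ and $\beta'>0$ there is $\gamma>0$ such that every polynomial $P$ of degree at most $k$, in any number of Gaussian variables, satisfies
\begin{equation}\label{eq:CW}
\PP\bigl(|P|\ge\gamma(\E|P|^2)^{1/2}\bigr)\ge1-\beta' .
\end{equation}
The complex-valued case follows from the real one applied to $|P|^2$.

\subsection{Regular Masks and the Median}

The randomness of the masks is used only through one deterministic property.

\begin{definition}
The system \eqref{eq:A} is \emph{$\delta$-regular} if $R\ge1/\delta$ and, for all $v$ with $\|v\|\le1/\delta$,
\[
\bigl|\E_\omega|Av|^2-\|v\|^2\bigr|\le\delta\|v\|^2,\qquad
\bigl|\E_\omega e^{\ii\re Av}-e^{-\|v\|^2/4}\bigr|\le\delta .
\]
\end{definition}

\begin{proposition}\label{prop:regular}
Let $0<\delta<1/2$, $R\ge1/\delta$ and $L\ge C\delta^{-6}\log(n/\delta)$. Then the system is $\delta$-regular with probability at least $1-n^{-10}$.
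\end{proposition}
\begin{proof}See Appendix~\ref{app:regular}.\end{proof}

\begin{lemma}\label{lem:transfer}
Take a sequence of $\delta$-regular systems with $\delta\to0$. For each, take unit vectors $v_1,\dots,v_k$, where $k$ is fixed and the Gram matrices converge. At a uniform pixel, $(Av_1,\dots,Av_k)$ converges in law to the circular Gaussian vector with the limiting covariance, and the variables $|Av_i|^2$ are uniformly integrable.
\end{lemma}
\begin{proof}
The characteristic functions converge because $\re\sum c_iAv_i=\re A(\sum c_iv_i)$. The second moments converge to those of the limit, which gives uniform integrability.
\end{proof}

Given $z$, choose the phase of $x$ so that $z^*x\ge0$. Put
\[
\Delta=\|x-z\|=\dist(z,x),\qquad h=(x-z)/\Delta,\qquad \cE(z)=\Delta(\|x\|+\Delta).
\]
Multiplying $\Delta$ by $\theta\le1$ multiplies $\cE$ by at most $\theta$. The next statement is the analogue of the median bounds of \cite{ZCL}.

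\begin{proposition}\label{prop:median}
There are $C_0\ge1$ and $\delta_0>0$ such that, for every $\delta_0$-regular system and all $x,y,z$, every quantile of $|y-|Az|^2|$ of order within $\kappa/2$ of $1/2$ lies in $[\cE(z)/C_0-W,\ C_0\cE(z)+W]$.
\end{proposition}
\begin{proof}
The case $\Delta=0$ is immediate. Otherwise let $v=(x+z)/\|x+z\|$. Then
\[
|Ax|^2-|Az|^2=\Delta\|x+z\|\re(\overline{Av}\,Ah),\qquad \Delta\|x+z\|\asymp\cE(z).
\]
Since $v^*h$ is real, the Gaussian counterpart of $\re(\overline{Av}Ah)$ has variance $(1+(v^*h)^2)/2\ge1/2$. By \eqref{eq:CW} and Markov's inequality, its modulus lies in a fixed interval $(c,C)$, $c>0$, with probability at least $1-\kappa/4$. If $\delta_0$ is small, the same holds on a fraction $1-\kappa/3$ of the pixels, since a sequence of counterexamples would contradict Lemma~\ref{lem:transfer}. Thus a fraction at least $1/2+2\kappa/3$ of the pixels are clean and have absolute residual in the stated interval.
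\end{proof}

A \emph{$\delta$-instance} is a $\delta$-regular system together with $x,y,z$ such that $\cE(z)>0$ and $W\le\delta\cE(z)$. We always take $\delta\le\min\{\delta_0,1/(32C_0^3)\}$. Then $K(z)\asymp\cE(z)\asymp\Delta(\|z\|+\Delta)$, and so
\begin{equation}\label{eq:ell}
\Delta/C_1\le\ell(z)\le C_1\Delta
\end{equation}
for a constant $C_1$. With $U=Ah$, the uncorrupted version of $Y$ is
\begin{equation}\label{eq:r}
r=\alpha_1\re(\bar ZU)+\alpha_2|U|^2,\qquad
\alpha_1=\frac{2\|z\|\Delta}{K(z)},\quad \alpha_2=\frac{\Delta^2}{K(z)},\quad \alpha_1+\alpha_2\asymp1 .
\end{equation}
On clean pixels, $|Y-r|\le2C_0\delta$.

\subsection{From Single Steps to Convergence}

Let $D=\lfloor C_*\kappa^{-2}\rfloor+1$, where $C_*$ is the absolute constant of Lemma~\ref{lem:hide} below. Let $\tail(h)$ be the norm of $h$ outside its $D$ largest entries.

\begin{proposition}[Spectral step]\label{prop:spectral}
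For every $\epsilon_0\in(0,1)$ there are $\delta,\zeta>0$ and parameters $q,\rho,k_0,\mu$ such that, in every $\delta$-instance with $\tail(h)\ge\epsilon_0$, the spectral step returns $z'$ with $\dist(z',x)\le(1-\zeta)\Delta$ with probability at least $\zeta/\log^2m$.
\end{proposition}

\begin{proposition}[Sparse step]\label{prop:sparse}
There are $\epsilon_0,\delta,\zeta>0$ and parameters $q',\rho',C_2$ such that, in every $\delta$-instance with $\tail(h)\le\epsilon_0$, the sparse step returns $z'$ with $\cE(z')\le\cE(z)/(8C_0^2)$ with probability at least $\zeta$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:stable}]
Take $\epsilon_0$ from Proposition~\ref{prop:sparse}, and then $\delta,\zeta$ small enough for both propositions. By Proposition~\ref{prop:regular}, we may assume that the system is $\delta$-regular. Put $\theta=1/(8C_0^2)$, and choose $T_0$ with $(1-\zeta)^{T_0}\le\theta$.

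Suppose that a round starts at $z$ with $\cE(z)>W/(\delta\theta)$. Every point $z'$ with $\cE(z')\ge\theta\cE(z)$ then gives a $\delta$-instance. So a trial produces a point with $\cE\le\theta\cE(z)$ with probability at least $(\zeta/\log^2m)^{T_0+1}$. By Proposition~\ref{prop:median}, that point has
\[
K\le C_0\theta\cE(z)+W\le\cE(z)/(4C_0)\le K(z)/2 .
\]
For large $C_3$, some trial succeeds except with probability $n^{-10}/T$.

If instead $\cE(z)\le W/(\delta\theta)$, then already $K(z)\le CW$. Since $K$ never increases and $K(0)\le2C_0\|x\|^2+W$, we obtain $K(z^{(T)})\le C(W+2^{-T}\|x\|^2)$. By Proposition~\ref{prop:median}, a bound of the same form holds for both $\Delta\|x\|$ and $\Delta^2$ at $z^{(T)}$. Distinguishing whether $W\ge2^{-T}\|x\|^2$ gives Theorem~\ref{thm:stable}. Theorem~\ref{thm:exact} is the case $W=0$.
\end{proof}

\subsection{Local Rigidity and Local Decoding}

A \emph{field with spectrum $v$}, where $\|v\|=1$, is the random function $t\mapsto\sum_jg_jv_je(j\cdot t)$ with $g$ a standard complex Gaussian vector. It is important that the constants in this subsection depend neither on the spectra nor on the cube.

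\begin{lemma}\label{lem:small}
Let $P$ be a homogeneous polynomial of degree at most $k$ in the real and imaginary parts of at most $k$ independent fields, evaluated at $t=(t_1,\dots,t_k)$. For a cube $Q\subset\R^d$, put $\|P\|_Q^2=\sup_{t\in Q^k}\E[|P|^2\mid t]$. For every $\beta'>0$ there is $\gamma=\gamma(k,d,\beta')>0$ such that, for $t$ uniform in $Q^k$, with probability at least $1-\beta'$,
\[
\E[|P|^2\mid t]\ge\gamma^2\|P\|_Q^2\qquad\text{and}\qquad |P|\ge\gamma\|P\|_Q .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:small}.\end{proof}

Given vectors $Z,U^1,\dots,U^D\in\C^p$, let $\Phi$ be the real matrix whose $D'=2D+2D^2$ columns are the real and imaginary parts of the entrywise products $\bar ZU^i$ and $\overline{U^{i'}}U^{i}$. If $U$ lies in the complex span of the $U^i$, then the vector $r$ given by \eqref{eq:r} lies in the range of $\Phi$. Let $D'\le q\le p$. We call $\Phi$ \emph{$\Lambda$-rigid on $[q]$} if
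\[
\|\Phi c\|_\infty\le\Lambda\max_{a\in I}|(\Phi c)_a|\qquad\text{for all $c$ and all $I\subset[q]$ with $|I|=D'$.}
\]

\begin{lemma}\label{lem:rigid}
For all $q,p$ and $\beta'>0$ there is $\Lambda\ge1$ with the following property. Let $t_1,\dots,t_q$ be independent and uniform in a cube $Q$, and let $t_{q+1},\dots,t_p\in Q$ be independent of them. Let $Z,U^1,\dots,U^D$ be the values of independent fields on this stencil. Then $\Phi$ is $\Lambda$-rigid on $[q]$ with probability at least $1-\beta'$.
\end{lemma}
\begin{proof}
Let $k\le D'$ be maximal such that some $k$ columns, evaluated at $k$ points, have a determinant $P$ with $\|P\|_Q>0$. Almost surely $\Phi$ has rank at most $k$. Consider the $k\times k$ minors in these columns. By Lemma~\ref{lem:small}, Markov's inequality and a union bound, for a small $\gamma$ the following holds with probability at least $1-\beta'$. All these minors are at most $\|P\|_Q/\gamma$ in modulus, and those with rows in $[q]$ are at least $\gamma\|P\|_Q$. The $k$ columns then span the range of $\Phi$. By Cramer's rule, each row is a combination of any $k$ rows from $[q]$ with coefficients at most $\gamma^{-2}$ in modulus. Take $\Lambda=D'\gamma^{-2}$.
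\end{proof}

\begin{lemma}\label{lem:decode}
Let $\epsilon\ge0$. There is a measurable rule that, given $\Phi$ and $Y\in(\R\cup\{\infty\})^p$, assigns a vector $\hat r^{(a)}\in\R^p$ to each $a\in[q]$, with the following property. Suppose that $\Phi$ is $\Lambda$-rigid on $[q]$ and that $r$ is within $\epsilon$ of its range in $\ell_\infty$. Then $\|\hat r^{(a)}-r\|_\infty\le3\Lambda\epsilon$ for all but $2\sqrt{D'q}$ of the indices $a\in[q]$ with $Y_a=r_a$.
\end{lemma}
\begin{proof}
Call a subset of $[q]$ consistent if some vector in the range of $\Phi$, a witness, is within $\epsilon$ of $Y$ on it. Repeatedly remove a largest nonempty consistent subset of the remaining indices, and assign its witness of least norm to its members. Assign $0$ to any indices left over.

Call $a$ correct if $Y_a=r_a$. The correct indices have a common witness $v^*$ with $\|v^*-r\|_\infty\le\epsilon$. If a removed set contains $D'$ correct indices, then by rigidity its witness is within $2\Lambda\epsilon$ of $v^*$, as required. While at least $\sqrt{D'q}$ correct indices remain, each removed set has at least that size, so there are at most $\sqrt{q/D'}$ such sets. Those among them with fewer than $D'$ correct indices account for at most $\sqrt{D'q}$ correct indices. Fewer than $\sqrt{D'q}$ remain afterwards.
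\end{proof}

\subsection{Passing to a Limit}\label{sec:limit}

Both propositions are proved by contradiction, from a sequence of $\delta$-instances with $\delta\to0$ and mesh tending to $0$. Each instance comes with the following independent objects: a random stencil of fixed size $p$, a uniform pixel $\omega$, a uniform index $a_0\in[q]$, and auxiliary fields $U^1,\dots,U^D$. Let $X$ consist of $a_0$, the values of the auxiliary fields on the stencil, and a fixed number of bounded functions of the stencil. Let $\chi$ be the indicator of the clean pixels.

Regard $Y_a(\omega)$ as a point of the compact space $\R\cup\{\infty\}$. Along a subsequence, $\alpha_1$ and $\alpha_2$ converge, and $(X,(Z_a,U_a,Y_a,\chi_a)_{a\le p})$ converges in law. We denote the limit by the same letters, and define $r$ by \eqref{eq:r}. In the \emph{Gaussian model}, $Z_a$ and $U_a$ are replaced by the values at $t_a$ of the fields with spectra $\hat z$ and $h$, built from one fresh vector $g$.

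\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item[(a)] In the limit, $\chi_a=1$ implies $Y_a=r_a$, and $\PP(\chi_{a_0}=1)\ge1-s$.
\item[(b)] The vector $(X,Z,U)$ has the same limit law in the Gaussian model.
\item[(c)] Let $\psi$ be a uniformly integrable function of the stencil and the pixel, converging jointly with the other variables. If $\E_t\sum_S|\E_\omega\one_S\psi|\to0$, where $S$ runs over the bins, then $\E[\psi\mid X,Z,Y]=0$ in the limit.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), a shifted uniform pixel is uniform, and $|Y-r|\le2C_0\delta$ on clean pixels. For (b), condition on the stencil. By regularity and \eqref{eq:mod}, the two characteristic functions differ by $o(1)$ at each point, uniformly in the stencil. For (c), take a function of $(X,Z,Y)$ that is continuous on the product of the one-point compactifications. It is uniformly within $o(1)$ of a bounded function of $X$ and the bin. Given the stencil, $X$ is independent of $\omega$. So the correlation of this function with $\psi$ tends to zero.
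\end{proof}

By the portmanteau theorem, a closed condition that has probability at least $1-\beta'$ along the sequence keeps this probability in the limit. By (b), a closed condition on $(\alpha_1,\alpha_2,X,Z,U)$ may be checked in the Gaussian model. Rigidity is such a condition.

\section{Proofs for the Spectral Step}\label{sec:spectral}

We first show that a majority of correct observations cannot be hidden from two moments. We then choose the sizes of the windows and prove Proposition~\ref{prop:spectral}.

\subsection{A Majority Cannot Be Hidden}

\begin{lemma}\label{lem:hide}
Let $G$ be a standard complex Gaussian vector and $\tilde G=(1,G)$. Let $f_b=\tilde G^*H_b\tilde G-\tr H_b$ for $b\in[D]$, where the $H_b$ are Hermitian with zero top-left entry, and suppose that $f$ has identity covariance. Let $\cG$ be a $\sigma$-field with $\E[\tilde G\tilde G^*\mid\cG]=I$. If a $\cG$-measurable vector $\hat f\in\R^D$ satisfies $\PP(\|\hat f-f\|\le1)\ge(1+\kappa)/2$, then $D\le C_*\kappa^{-2}$, where $C_*$ is an absolute constant.
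\end{lemma}
\begin{proof}
All constants in this proof are absolute. The covariance of $f_a$ and $f_b$ is $\tr H_aH_b$, so the $H_b$ are orthonormal. Write $H_c=\sum_bc_bH_b$ for $c\in\R^D$. Let $\theta=\hat f/\|\hat f\|$, or a fixed unit vector if $\hat f=0$. The three variables
\[
\|f\|^2/D,\qquad \sum_b\|H_b\tilde G\|^2/D,\qquad \|H_\theta\tilde G\|^2
\]
have mean one. For the last, this follows by conditioning on $\cG$. With probability at least $1/4$, all three are at most $12$ and $\|\hat f-f\|\le1$. On that event,
\[
\|H_f\tilde G\|\le\|\hat f\|\,\|H_\theta\tilde G\|+\|f-\hat f\|\Bigl(\sum_b\|H_b\tilde G\|^2\Bigr)^{1/2}\le C\sqrt D .
\]
Now $\|H_f\tilde G\|^2$ is a polynomial of degree at most six in $G$, so \eqref{eq:CW} gives $\E\|H_f\tilde G\|^2\le CD$. The gradient of $\|f\|^2$ has norm at most $4\|H_f\tilde G\|$. The Gaussian Poincar\'e inequality therefore gives $\operatorname{Var}\|f\|^2\le CD$, and hence $\E\bigl|\|f\|-\sqrt D\bigr|\le C$.

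Finally, $\E[f\mid\cG]=0$. We have $\theta\cdot f\ge\|f\|-2$ when $\|\hat f-f\|\le1$, and $\theta\cdot f\ge-\|f\|$ always. Thus $0=\E[\theta\cdot f]\ge\kappa\sqrt D-C$.
\end{proof}

\subsection{Choice of the Windows}

Assume $\tail(h)>0$. Let $\Gamma_k(\tau)$ be the largest Gram determinant of $M_{t_1}h,\dots,M_{t_k}h$ with all $t_a\in[0,\tau]^d$. Distinct exponentials are linearly independent on every cube, so $\Gamma_D(\tau)>0$. Define
\[
\sigma(\tau)=\bigl(\Gamma_{D+1}(\tau)/\Gamma_D(\tau)\bigr)^{1/2}.
\]
This measures how far the field of $h$ is from being $D$-dimensional on a window of side $\tau$.

\begin{lemma}\label{lem:scale}
Let $Q$ be a cube of side $\tau$. The following hold with constants independent of $h$, $n$ and $\tau$.
\begin{enumerate}
\item[(a)] $\sigma(1)\ge\tail(h)$, $\sigma(\tau)\le2\pi dn_0\tau$, and $\sigma(2\tau)\le C\sigma(\tau)$.
\item[(b)] For $D$ independent uniform points of $Q$, the least eigenvalue of the Gram matrix is at least $c\,\sigma(\tau)^{2D}$ with probability at least $1-\beta$.
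\item[(c)] Take a stencil as in Lemma~\ref{lem:rigid} and auxiliary fields with spectrum $h$. For all $p$ and $\beta'>0$ there is $\Lambda$ such that, in the Gaussian model, with probability at least $1-\beta'$ some $c$ satisfies $\|c\|\le\Lambda$ and $\|r-\Phi c\|_\infty\le\Lambda\sigma(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For independent fields with spectrum $h$, the conditional second moment of $\det[U^i(t_a)]_{i,a\le k}$ given $t$ is $k!$ times the Gram determinant. By Lemma~\ref{lem:small}, the Gram determinant is therefore at least $\gamma^2\Gamma_k(\tau)$ outside a fraction $\beta'$ of $Q^k$.

(a) Apply this to $[0,2\tau]^d$ with $k=D+1$ and $\beta'<2^{-dk}$. It gives $\Gamma_{D+1}(2\tau)\le C\Gamma_{D+1}(\tau)$. Since $\Gamma_D$ is nondecreasing, the third bound follows. Adding a vector multiplies a Gram determinant by its squared distance from the span of the others, so \eqref{eq:mod} gives the second bound. For the first, let $P$ project onto the span of vectors attaining $\Gamma_D(1)$. Then
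\[
\sigma(1)^2\ge\int_{[0,1]^d}\|(I-P)M_th\|^2\,dt=1-\tr\bigl(P\diag(|h_j|^2)\bigr)\ge\tail(h)^2 .
\]

(b) Apply Hadamard's inequality to the inverse of a Gram matrix of size $D+1$. It shows that the $D$th power of the determinant is at most the product of the principal minors of size $D$. Hence $\Gamma_{D+1}^D\le\Gamma_D^{D+1}$, that is, $\Gamma_D\ge\sigma^{2D}$. The claim follows because the eigenvalues of a $D\times D$ Gram matrix of unit vectors are at most $D$.

(c) Let $U'=\sum_ic_i'U^i$ interpolate $U$ at $t_1,\dots,t_D$. After whitening, $c'$ solves a $D\times D$ system with independent standard Gaussian data, so its law depends only on $D$. By the Schur complement formula, $U(t_a)-U'(t_a)$ is a determinant of size $D+1$ divided by $\det[U^i(t_{a'})]_{i,a'\le D}$. The numerator has second moment at most $(D+1)!\,\Gamma_{D+1}(\tau)$. By Lemma~\ref{lem:small}, the denominator is at least $\gamma\Gamma_D(\tau)^{1/2}$ in modulus, with probability as close to one as we wish. So with probability at least $1-\beta'$, the vectors $c',Z,U,U'$ are bounded and $\|U-U'\|_\infty\le C\sigma(\tau)$ on the stencil. Substituting $U'$ for $U$ in \eqref{eq:r} gives the required $\Phi c$.
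\end{proof}

\subsection{Some Bin Is Informative}

For a stencil $t$, let $\mathcal I(t)$ be the maximum over $S,a,a'$ of the moduli of
\begin{equation}\label{eq:imb}
u_{S,a}^*h=\E_\omega\one_SU_a,\qquad
h^*B_{S,a,a'}h=\E_\omega\one_S(U_a\bar U_{a'}-\Sigma_{aa'}),\qquad
(M_a^*M_{a'}\hat z)^*h,
\end{equation}
where $\Sigma_{aa'}=h^*M_{a'}^*M_ah$. Regularity gives $\|u_{S,a}\|\le2$ and $\|B_{S,a,a'}\|\le3$, so $\mathcal I(t)\le3$.

\begin{lemma}\label{lem:informative}
For every $\epsilon_0\in(0,1)$ there are $q,\rho$ and $\delta,\zeta_1>0$ such that every $\delta$-instance with $\tail(h)\ge\epsilon_0$ has dyadic scales $1\ge\tau\ge\tau'\ge1/N$ at which the stencil of the spectral step satisfies $\E_t\mathcal I(t)\ge\zeta_1$.
\end{lemma}

\begin{proof}
\emph{Constants.} Choose $q$ such that $2\sqrt{D'/q}\le\beta$ and $\PP(\mathrm{Bin}(q,\beta)<D')\le\beta/D$. Put $p=(D+1)q$. Choose $\Lambda$ for Lemmas~\ref{lem:rigid} and~\ref{lem:scale}(c) with $\beta'=\beta/(2D+2)$. Let
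\[
i_*=\lceil3p/\beta^3\rceil,\qquad \epsilon_1=\epsilon_0/2,\qquad \epsilon_{i+1}=c_*\epsilon_i^D\quad(i\le i_*).
\]
The constant $c_*\le1/(7\Lambda^2)$ depends only on $s$ and $d$, and is specified at the end.

Suppose that the lemma fails for this $q$. Then there is a sequence of $\delta$-instances with $\tail(h)\ge\epsilon_0$ and $\delta,\rho\to0$, such that
\begin{equation}\label{eq:contra}
b(\rho,p)\max_{\tau,\tau'}\E_t\mathcal I(t)\to0 .
\end{equation}

\emph{Scales.} Let $\tau_i$ be the largest dyadic $\tau\le1$ with $\sigma(\tau)\le\epsilon_i$. These numbers are nonincreasing. By Lemma~\ref{lem:scale}(a), $\tau_i<1$, so $\sigma(2\tau_i)>\epsilon_i$ and
\[
\epsilon_i/C\le\sigma(\tau_i)\le\epsilon_i,\qquad \tau_i\ge\epsilon_i/(4\pi dn_0).
\]
Since $R\to\infty$, eventually $\tau_i\ge1/N$ for all $i\le i_*+1$.

For a pixel $(l,k)$ and a cube $Q$, let $\phi_Q$ be the average of $\chi(l,k+\lfloor Nt\rfloor)$ over $t\in Q$. Let $\phi_i$ be its value at a uniform pixel, for the dyadic cube of side $\tau_i$ containing a uniform point of $[0,1)^d$. Then $(\phi_i)$ is a martingale in $[0,1]$, so $\sum_i\E(\phi_{i+1}-\phi_i)^2\le1$. Also, no number lies in more than two of the intervals $(\epsilon_{i+1},7\Lambda^2\epsilon_i)$. Hence some $i\le i_*$ satisfies
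\begin{equation}\label{eq:pigeon}
\E(\phi_{i+1}-\phi_i)^2+\PP_\omega\bigl(\epsilon_{i+1}<|Y-r|<7\Lambda^2\epsilon_i\bigr)\le\beta^3/p .
\end{equation}
Pass to a subsequence on which $i$ is constant. Write $\epsilon=\epsilon_i$ and $\epsilon'=\epsilon_{i+1}$, and use the stencil with $\tau=\tau_i$ and $\tau'=\tau_{i+1}$. Index the coarse group by $[q]$. Let $\cT$ consist of the first index of each fine group. Given $Q$, these $D$ \emph{target} points are independent and uniform in $Q$.

\emph{The limit.} Take auxiliary fields with spectrum $h$. Include in $X$ the joint Gram matrix of all the vectors $M_ah$ and $M_a\hat z$, and pass to the limit of Section~\ref{sec:limit}. By \eqref{eq:contra}, the cross-covariances in \eqref{eq:imb} vanish in the limit. So, given $(X,Z)$, the vector $U$ is circular Gaussian with covariance $\Sigma$. By \eqref{eq:contra}, Lemma~\ref{lem:transfer} and Lemma~\ref{lem:limit}(c),
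\begin{equation}\label{eq:match}
\E[U\mid X,Z,Y]=0,\qquad \E[UU^*\mid X,Z,Y]=\Sigma .
\end{equation}
The following four conditions are closed, so their probability bounds hold in the limit.
\begin{enumerate}
\item[(E1)] No index $a$ has $\epsilon'<|Y_a-r_a|<7\Lambda^2\epsilon$. By \eqref{eq:pigeon}, this has probability at least $1-\beta$.
\item[(E2)] The index $a_0$ is clean, and every fine group has at least $D'$ clean indices. This has probability at least $1-s-4\beta$. Indeed, the event that $a_0$ is clean and $\phi_Q<2\beta$ has probability at most $2\beta$. By \eqref{eq:pigeon}, some $\phi_{Q_b}$ differs from $\phi_Q$ by more than $\beta$ with probability at most $\beta$. If all $\phi_{Q_b}\ge\beta$, then by the choice of $q$ some group has too few clean indices with probability at most $\beta$.
\item[(E3)] The matrix $\Phi$ is $\Lambda$-rigid on the coarse group, and $\|r-\Phi c\|_\infty\le\Lambda\epsilon$ for some $\|c\|\le\Lambda$. The same holds for the restriction to the rows of each fine group, with rigidity on that group and with $\epsilon'$ in place of $\epsilon$. By Lemmas~\ref{lem:rigid} and~\ref{lem:scale}(c), this has probability at least $1-\beta$.
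\item[(E4)] $\Sigma_\cT\succeq c\,\epsilon^{2D}I$, and $|Z_a|^2\ge\beta/D$ for all $a\in\cT$. By Lemma~\ref{lem:scale}(b), this has probability at least $1-2\beta$.
\end{enumerate}

\emph{Decoding the targets.} We construct an estimate of $r_\cT$ from $(X,Z,Y)$. Apply Lemma~\ref{lem:decode} with tolerance $\Lambda\epsilon$, and let $\hat r=\hat r^{(a_0)}$. With probability at least $1-s-9\beta\ge(1+\kappa)/2$, conditions (E1)--(E4) hold and $\|\hat r-r\|_\infty\le3\Lambda^2\epsilon$. We work on this event.

Accept an index $a$ if $|Y_a-\hat r_a|\le3\Lambda^2\epsilon$. Every clean index is accepted. Every accepted index has $|Y_a-r_a|\le6\Lambda^2\epsilon$, and hence $|Y_a-r_a|\le\epsilon'$ by (E1).

For each fine group, choose a vector $v$ in the range of $\Phi$ that is within $2\Lambda\epsilon'$ of $Y$ at the accepted indices of that group. The approximant $v^*$ from (E3) is such a vector. At the clean indices of the group, $|v_a-v^*_a|\le3\Lambda\epsilon'$. By (E2) and rigidity, $|v_a-r_a|\le4\Lambda^2\epsilon'$ on the whole group. Reading off the targets gives an estimate $\tilde r$ with
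\begin{equation}\label{eq:accurate}
\|\tilde r-r_\cT\|\le4\sqrt D\,\Lambda^2\epsilon' .
\end{equation}
We set $\tilde r=0$ whenever the construction fails. Note that the targets themselves need not be clean. They were chosen independently of the data, so the adversary cannot bias their law.

\emph{The contradiction.} Condition on a value of $(X,Z)$ that satisfies (E4), for which \eqref{eq:match} holds, and for which \eqref{eq:accurate} has conditional probability at least $(1+\kappa)/2$. Then $G=\Sigma_\cT^{-1/2}U_\cT$ is standard Gaussian. The linear and quadratic parts of \eqref{eq:r} are uncorrelated, so
\[
\operatorname{Cov}(r_a,r_{a'})=\tfrac12\alpha_1^2\re(\bar Z_a\Sigma_{aa'}Z_{a'})+\alpha_2^2|\Sigma_{aa'}|^2 .
\]
By the Schur product theorem, (E4) and $\alpha_1+\alpha_2\asymp1$,
\[
\operatorname{Cov}(r_\cT)\succeq c\,\epsilon^{2D}\Bigl(\frac{\alpha_1^2\beta}{2D}+\alpha_2^2\Bigr)I\succeq c_1^2\epsilon^{2D}I,
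\]
where $c_1$ does not depend on $c_*$. Let $f=\operatorname{Cov}(r_\cT)^{-1/2}(r_\cT-\E r_\cT)$, and let $\hat f$ be the same affine function of $\tilde r$. If $c_*\le c_1/(4\sqrt D\Lambda^2)$, then \eqref{eq:accurate} gives $\|\hat f-f\|\le1$. By \eqref{eq:match}, Lemma~\ref{lem:hide} applies with $\cG$ generated by $Y$. It gives $D\le C_*\kappa^{-2}$, contrary to the choice of $D$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectral}}

We first show that $B=B_{S,a,a'}$ has few large singular values, whatever the set $S$ is. Let $v_i,v_i'$ be its leading $k_0$ right and left singular vectors. The sum of the leading $k_0$ singular values is
\[
\sum_iv_i'^*Bv_i\le\E_\omega\Bigl|\sum_i\bigl(A_av_i\,\overline{A_{a'}v_i'}-v_i'^*M_{a'}^*M_av_i\bigr)\Bigr| .
\]
The Gaussian counterpart of the inner sum is a centered quadratic form. Its matrix has squared Frobenius norm $k_0$, so it has variance $k_0$. By Lemma~\ref{lem:transfer}, the right side is at most $2\sqrt{k_0}$ once $\delta$ is small in terms of $k_0$. So the $(k_0+1)$st singular value is at most $2/\sqrt{k_0}$.

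Take $q,\rho,\zeta_1$ from Lemma~\ref{lem:informative}, and $k_0\ge(16/\zeta_1)^2$. Then
\[
|h^*Bh|\le3\|Ph\|+\zeta_1/4 .
\]
With probability at least $c/\log^2m$, the step chooses the scales of that lemma. It then draws a stencil with $\mathcal I(t)\ge\zeta_1/2$ with probability at least $\zeta_1/6$. With constant probability it picks the maximizing $S,a,a'$ and computes $P$ correctly.

In that case the projection of $h$ onto the span in item 4 has norm at least $\zeta_1/12$. The span has dimension at most $2k_0+2$. So, with constant probability, $\re v^*h\ge\zeta_2:=\zeta_1/24$. Set $\mu=\zeta_2/C_1$. By \eqref{eq:ell},
\[
\|x-z-\mu\ell v\|^2\le\Delta^2-2\mu\ell\zeta_2\Delta+\mu^2\ell^2\le(1-\zeta_2^2/C_1^2)\Delta^2 .
\]
This proves the proposition.\qed

\section{Proofs for the Sparse Step}\label{sec:sparse}

When $h$ is almost sparse, its field has bounded dimension on the whole detector, and Lemma~\ref{lem:hide} does not help. We show instead that the lag sampler finds the differences between the large entries of $h$.

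\subsection{The Lag Sampler}

\begin{lemma}\label{lem:lag}
There is $c_2>0$ such that for every $\theta_1\in(0,1)$ there are $q',\rho'$ and $\delta,\epsilon_0,\zeta_3>0$ with the following property. In a $\delta$-instance with $\tail(h)\le\epsilon_0$, let $j\ne j'$ satisfy $|h_j|,|h_{j'}|\ge\theta_1$ and $|\hat z_j|,|\hat z_{j'}|\le c_2\theta_1^2$. Then the lag sampler returns $\lambda=j-j'$ with probability at least $\zeta_3$.
\end{lemma}

\begin{proof}
\emph{The lag is present in $r$ or in $r^2$.} Let $H=\frac{\alpha_1}2(h\hat z^*+\hat zh^*)+\alpha_2hh^*$. In the Gaussian model, $r(t)=\sum_{i,i'}H_{ii'}g_i\bar g_{i'}e((i-i')\cdot t)$. Wick's formula gives
\[
\E[r(t)\bar g_jg_{j'}]=H_{jj'}\,e(\lambda\cdot t),\qquad
\E[r(t)^2\bar g_jg_{j'}]=2\bigl(H_{jj'}\tr H+(H^2)_{jj'}\bigr)e(\lambda\cdot t).
\]
Put $v=\frac{\alpha_1}2\hat z+\alpha_2h$. Then $He_j=\bar h_jv+O(c_2\theta_1^2)$, and likewise for $j'$. Therefore
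\[
H_{jj'}=\alpha_2h_j\bar h_{j'}+O(c_2\theta_1^2),\qquad
(H^2)_{jj'}=\|v\|^2h_j\bar h_{j'}+O(c_2\theta_1^2).
\]
Since $\alpha_1/2\le\|v\|+\alpha_2$, one of $\alpha_2$ and $\|v\|$ is bounded below. Also, $\tr H$ is bounded. So for small $c_2$ there is $\nu\in\{1,2\}$ such that $\E[r(t)^\nu\bar g_jg_{j'}]e(-\lambda\cdot t)$, which does not depend on $t$, has modulus at least $c\theta_1^2$.

It follows that, for every stencil, the average of $r_a^\nu e(-\lambda\cdot t_a)$ over $a$ has $L^2$ norm at least $c\theta_1^2$. By \eqref{eq:CW}, its modulus is at least $2\gamma$ with probability at least $1-\beta$, where $\gamma>0$ does not depend on $q'$. Let $F$ be $r^\nu$ clipped to $[-M_0,M_0]$, with $M_0$ so large that $\E|F-r^\nu|\le\beta\gamma$. Then, in the Gaussian model,
\begin{equation}\label{eq:Theta}
\Theta=\frac1{q'}\sum_aF_a\,e(-\lambda\cdot t_a)\qquad\text{satisfies}\qquad\PP(|\Theta|\ge\gamma)\ge1-2\beta .
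\end{equation}

Now compute $\Theta$ from the function $r$ on the actual pixels, with $t_a$ rounded to $\lfloor Nt_a\rfloor/N$. Given the pixel $(l,k)$, it has mean $e(\lambda\cdot k/N)\widehat F_l(\lambda)$ and variance at most $M_0^2/q'$. Define
\[
\psi(l,k)=e(\lambda\cdot k/N)\sgn\widehat F_l(\lambda).
\]
Fix $q'$ such that $2\sqrt{D'/q'}\le\beta$ and $M_0^2/q'\le\beta^3\gamma^2$. By Chebyshev's inequality, with probability at least $1-\beta$,
\begin{equation}\label{eq:ray}
|\Theta-u\psi|\le\beta\gamma\quad\text{for some }u\in[0,M_0].
\end{equation}

\emph{The lag cannot be hidden.} Suppose that the lemma fails for this $q'$. Then there is a sequence of instances with $\delta,\rho',\tail(h)\to0$ in which the probability of returning $\lambda$ is $o(b(\rho',q')^{-2})$. By the Cauchy--Schwarz inequality,
\[
\E_t\sum_S|\E_\omega\one_S\bar\psi|\le\E_t\sum_S\E_l\bigl|\widehat{(\one_S)}_l(\lambda)\bigr|\to0 .
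\]
Let the spectra of the auxiliary fields be the coordinate vectors at the $D$ largest entries of $h$. Include the phases $e(\lambda\cdot t_a)$ in $X$. Pass to the limit of Section~\ref{sec:limit}, with $p=q=q'$ and $\nu$ fixed. By Lemma~\ref{lem:limit}(c), $\E[\bar\psi\mid X,Z,Y]=0$. The probability bounds for \eqref{eq:Theta} and \eqref{eq:ray} persist in the limit, and together these two events imply $|\sgn\Theta-\psi|\le2\beta$.

Since $\tail(h)\to0$, the limit $U$ lies almost surely in the span of $U^1,\dots,U^D$. So $r$ lies in the range of $\Phi$. Lemmas~\ref{lem:rigid} and~\ref{lem:decode}, the latter with tolerance zero, give an estimate $\hat r^{(a_0)}$ that equals $r$ with probability at least $1-s-2\beta$. Let $\hat\psi$ be $\sgn\Theta$ computed from this estimate. It is a function of $(X,Z,Y)$, and it is within $2\beta$ of $\psi$ with probability at least $1/2+\kappa-5\beta$. Therefore
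\[
0=\E\re(\hat\psi\bar\psi)\ge(\tfrac12+\kappa-5\beta)(2-2\beta)-1\ge2\kappa-12\beta>0,
\]
a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}

Let $\theta_2=1/(16C_0^4)$ and $\theta_1=\theta_2/(3\sqrt D)$. Apply Lemma~\ref{lem:lag}, and decrease $\epsilon_0$ so that $\epsilon_0<\theta_1$. The set $J_1=\{j:|h_j|\ge\theta_1\}$ then has at most $D$ elements, and $h$ has norm at most $2\theta_2/3$ outside it.

With constant probability, the positions $i_1,\dots,i_D$ include every $j\in J_1$ with $|\hat z_j|>c_2\theta_1^2$. If other elements of $J_1$ remain, fix one of them, $j'$. By Lemma~\ref{lem:lag}, with constant probability the positions $j'+\lambda_b$ include all of them. By \eqref{eq:ell}, with constant probability each of the $2D$ coefficients is within $\theta_2\Delta/(6D)$ of its ideal value. That value is $\Delta h_j$ for one occurrence of each $j\in J_1$, and zero otherwise. When all this happens, one candidate is within $\theta_2\Delta$ of $x$.

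By Hoeffding's inequality, for large $C_2$ the following holds with probability at least $1/2$: the sampled median of every candidate lies between the quantiles of orders $1/2\pm\kappa/2$ of its absolute residual. Proposition~\ref{prop:median} then shows that the selected candidate satisfies
\[
\cE(z')\le C_0\bigl(C_0\theta_2\cE(z)+2W\bigr)\le\cE(z)/(8C_0^2).
\]
This proves the proposition.\qed

\section{Conclusions}\label{sec:conc}

For oversampled coded diffraction patterns, the three goals set in \cite{ZCL} can be met together at their limits: the optimal order of masks, nearly linear time, and every outlier fraction below $1/2$. The correlation between neighboring pixels is what makes this possible.

The result is theoretical. The constants, including the oversampling factor and the exponent of the logarithm in the running time, come from compactness arguments and should be expected to be very large. For this reason we report no experiments. The proof also uses Gaussian masks in an essential way. It remains open whether a small fixed oversampling factor suffices, whether bounded masks behave in the same way, and whether a short list containing the signal can be found when $s\ge1/2$.

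\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

By Parseval's identity, $\E_\omega|Av|^2=\sum_j|v_j|^2\frac1L\sum_l|g_l(j)|^2$. So the first condition follows from Bernstein's inequality and a union bound over $j$. When it holds, the two terms in the second condition are Lipschitz in $v$, with constants $2$ and $1$. It therefore suffices to prove that condition with error $\delta/2$ for $v$ with entries in $\frac\delta{10n}(\ZZ+\ii\ZZ)$ and $\|v\|\le\varrho:=1/\delta$.

Write $\|F\|_\omega^2=\E_\omega|F|^2$ and $\Lambda_0=\log(n/\delta)$. We use the Maurey--Pisier inequality \cite{Pisier}. For a locally Lipschitz function $F$ of a standard Gaussian vector and $p\ge2$, it gives $\|F-\E F\|_{L^p}\le C\sqrt p\,\bigl\|\|\nabla F\|\bigr\|_{L^p}$. By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-p}$.

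\emph{Decomposition.} Sort the entries of $v$ by decreasing modulus. For $0\le k\le\log_2n$, let $v^k$ retain those of ranks $2^k,\dots,2^{k+1}-1$. Put $a_k=\|v^k\|$ and $a_{-1}=\varrho$. Every entry after block $k$ has modulus at most $2^{-k/2}a_k$. There are at most $\exp(C2^k\Lambda_0)$ possible lists $(v^0,\dots,v^k)$. Set $p_k=C'2^k\Lambda_0$, with $C'$ large enough for a union bound over all $k$ and all such lists.

Let $\xi_k=\re Av^k$, $E_k=e^{\ii(\xi_0+\dots+\xi_k)}$, $E_{-1}=1$ and $c_k=\exp(-\sum_{i>k}a_i^2/4)$. Telescoping $c_kE_k$ and summing the linear terms by parts gives
\begin{equation}\label{eq:tele}
\E_\omega e^{\ii\re Av}-e^{-\|v\|^2/4}=\sum_{k\ge0}c_kR_k+\ii\sum_{k\ge-1}\E_\omega\bigl[F_k\re Au^k\bigr],
\end{equation}
where $F_{-1}=1$, $F_k=E_k-E_{k-1}$ for $k\ge0$, and
\[
R_k=\E_\omega\bigl[E_{k-1}(e^{\ii\xi_k}-\ii\xi_k-e^{-a_k^2/4})\bigr],\qquad u^k=\sum_{i>k}c_iv^i .
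\]

\emph{The remainders.} Condition on the masks outside the support of $v^k$. Then $R_k$ has mean zero. The derivative of $e^{\ii\xi}-\ii\xi$ has modulus at most $|\xi|$, so
\[
\|\nabla R_k\|\le C\|v^k\|_\infty\|\xi_k\|_\omega/\sqrt L .
\]
Put $b_k=\|v^k\|_\infty\sqrt{p_k/L}\le Ca_{k-1}\sqrt{\Lambda_0/L}$. The function $\|\xi_k\|_\omega$ has mean at most $a_k$ and Lipschitz constant at most $\|v^k\|_\infty/\sqrt L$. So its $L^{p_k}$ norm is at most $a_k+Cb_k$. After the union bound, $|R_k|\le Cb_k(a_k+b_k)$ for all $k$ and all lists. By the Cauchy--Schwarz inequality,
\[
\sum_k|R_k|\le C\varrho^2\sqrt{\Lambda_0/L}.
\]

\emph{The linear terms.} Fix $v^0,\dots,v^k$, and condition on the masks on their supports. This determines $F_k$. Let $S_k$ be the supremum of $|\E_\omega[F_k\re Au]|$ over all $u$ that vanish on these supports and satisfy $\|u\|\le\varrho$ and $\|u\|_\infty\le2^{-k/2}a_k$. The vector $u^k$ is admissible. For a fixed real function $F$,
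\[
\E_\omega[F\,Au]=\sum_ju_j\,\frac1L\sum_lg_l(j)\widehat F_l(-j).
\]
The Cauchy--Schwarz and Bessel inequalities therefore give $\E S_k\le2\varrho\|F_k\|_\omega/\sqrt L$. The Lipschitz constant of $S_k$ is at most $2^{-k/2}a_k\|F_k\|_\omega/\sqrt L$. After the union bound,
\[
S_k\le C\|F_k\|_\omega\bigl(\varrho+a_k\sqrt{\Lambda_0}\bigr)/\sqrt L .
\]
The first condition gives $\|F_k\|_\omega\le\|\xi_k\|_\omega\le2a_k$ for $k\ge0$, and $\|F_{-1}\|_\omega\le a_{-1}$ trivially. Moreover, $\sum_ka_k\le C\varrho\sqrt{\log n}$. Hence $\sum_kS_k\le C\varrho^2\sqrt{\Lambda_0/L}$.

Thus \eqref{eq:tele} has modulus at most $C\delta^{-2}\sqrt{\Lambda_0/L}\le\delta/2$.\qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

We use the Tur\'an--Nazarov inequality \cite{Naz}. If $f$ is a sum of $M$ exponentials with real frequencies, $I$ is an interval and $E\subset I$ has positive measure, then
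\[
\sup_I|f|\le(C|I|/|E|)^{M-1}\sup_E|f| .
\]
Now let $f$ be a sum of $M$ exponentials on a box. Start at a maximum point and vary one coordinate at a time. This shows that $|f|\ge\gamma_1\sup|f|$ outside a fraction $\beta'/4$ of the box, where $\gamma_1$ depends only on $M$, $\beta'$ and the dimension.

Let $k'$ be the degree of $P$, and let $\tilde P$ be the symmetric real-multilinear form with $\tilde P(V,\dots,V)=P(V)$. For fixed $t$, let $V$ be the Gaussian vector of all the field values, and let $V^1,\dots,V^{k'}$ be independent copies of it. Then
\[
\E[|P(V)|^2\mid t]\asymp\Psi(t):=\E\bigl[|\tilde P(V^1,\dots,V^{k'})|^2\mid t\bigr],
\]
with constants depending only on $k$. To see this, write $V$ as a linear image of a standard Gaussian vector in $\R^{2k^2}$. Both sides are then squared norms on the finite-dimensional space of homogeneous polynomials of degree $k'$ in that vector.

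By multilinearity and independence, $\Psi(t)$ depends only on the second moments of the $V^i$. We may therefore replace each copy of a field with spectrum $v$ by a single random wave $t\mapsto g\,e(j\cdot t)$. Here $g$ is a standard complex Gaussian and $j$ is drawn with probability $|v_j|^2$, independently for each field and each copy. After this replacement $\Psi(t)=\E|f(t)|^2$, where $f$ is a random sum of a bounded number of exponentials on $Q^k$.

Weight the law of $f$ by $\sup|f|^2$. Each $f$ satisfies $|f(t)|<\gamma_1\sup|f|$ on at most a fraction $\beta'/4$ of the box. By Fubini's theorem and Markov's inequality, for all $t$ outside a fraction $\beta'/2$, the functions for which this happens carry at most half of the weight. For such $t$,
\[
\Psi(t)\ge\tfrac12\gamma_1^2\,\E\sup|f|^2\ge\tfrac12\gamma_1^2\sup\Psi .
\]
This is the first assertion. The second follows from \eqref{eq:CW}, applied conditionally on $t$ with $\beta'/2$.\qed

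\end{document}
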